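# Entanglement violates non-Shannon information causality with three questions, but never with two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the information causality game, a sender who holds several data items transmits a classical message to a receiver, who then answers one of several questions. Non-Shannon inequalities tighten the entropic constraints on this game when the shared resource is classical. We ask whether such constraints survive when the resource is entangled. With at most two questions they all do: for any number of data items, the closed classical and quantum entropy cones coincide. With three questions and sixteen data items the cones differ. We give an explicit inequality and a quantum strategy with a 16-bit message whose other entropies would classically require 17 bits. For a family of games with $n$ independent data bits and $n$ questions, we obtain violations by a factor $n^{\Omega(1)}$. Both violations can be realised by entropy vectors that obey every Shannon-type constraint of the classical causal structure.

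## 1 Introduction

Entropy vectors allow a causal explanation to be tested without any assumption on the size of the systems involved. The price is that many different distributions share the same vector. Correlations may therefore have no classical explanation even though their entropies do, and it is natural to ask when entropies retain the difference between classical and quantum causes.

Information causality [1] is a prominent setting for this question. It bounds what Bob can learn about Alice's data by the entropy of her message. The original inequality and its refinements in [2, 3] follow from properties that Shannon and von Neumann entropy share, so they hold for classical and quantum resources alike.

Weilenmann and Colbeck [4] went further by applying the non-Shannon inequality of Zhang and Yeung [5]. For the game with two data items and two questions they found 265 classes of classical constraints, compared with 52 from Shannon inequalities. Their derivation does not extend to entanglement, because it treats Bob's alternative answers and the shared resource as jointly distributed. Among the scenarios they studied, they judged this one the most likely to detect quantum correlations. They also left open whether the cones differ for the one-question version $\widehat{\rm IC}$ [4, Appendix C]. In this paper we determine the number of questions at which such detection becomes possible.

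Several related separations are known. Entropic Bell inequalities can be violated when the settings of both parties are post-selected [6], whereas here only Bob's setting is. Quantum protocols can generate prescribed distributions with less one-way communication than classical ones [7]. An entropic separation must do more, since it has to exclude every distribution with the same entropies, on any alphabets.

Closest to our work, Fanizza [8] and Sun [9] recently showed that non-Shannon inequalities can fail when conditioned on a quantum system, using the fact that they are not preserved under polymatroid duality [10]. Their expressions involve an unmeasured quantum system, while ours involve only observed classical variables. Proposition 3 shows that this distinction matters: two alternative measurements can never expose such a failure in the game.

After introducing notation in Section 2, we show in Section 3 that the classical and quantum cones coincide for one or two questions. In particular, all 265 classes of [4], and any that may be found later for that game, hold in quantum theory. Section 4 presents the violation with three questions and the polynomially large violations, and shows that Shannon inequalities miss both. We conclude in Section 5. Two longer proofs are given in the appendices.

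## 2 Entropy vectors of the information causality game

All observed variables have finite alphabets, quantum systems are finite dimensional, and entropies are measured in bits. We write $[n]=\{1,\dots,n\}$ and $X_S=(X_k)_{k\in S}$.

In the game ${\rm IC}(n,m)$, Alice holds data $X=(X_1,\dots,X_n)$ with an arbitrary joint distribution and sends a message $Z$. Bob receives a question $j\in[m]$ and gives an answer $Y_j$.

- In a *classical strategy* they share a variable $A$ that is independent of $X$. The message is generated from $(X,A)$, and each answer from $(Z,A)$.
- In a *quantum strategy* they share a quantum state that is independent of $X$. Alice obtains $Z$ from a measurement that depends on $X$. Bob obtains $Y_j$ from a measurement of his system $B$ that depends on $(Z,j)$.

The *entropy vector* of a strategy lists the entropies of all subsets of $\{X_1,\dots,X_n,Z,Y_j\}$, for each $j$. We denote the closures of the sets of classical and quantum entropy vectors by $\overline{\Gamma}^{\rm C}_{n,m}$ and $\overline{\Gamma}^{\rm Q}_{n,m}$. Clearly $\overline{\Gamma}^{\rm C}_{n,m}\subseteq\overline{\Gamma}^{\rm Q}_{n,m}$. The post-selected scenario of [2, 4] is ${\rm IC}(2,2)$, and $\widehat{\rm IC}$ is ${\rm IC}(2,1)$.

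A *polymatroid* is a set function that vanishes on the empty set and obeys the Shannon inequalities, i.e., is monotone and submodular. The *Shannon approximation* $\Gamma^{\rm Sh}_{n,m}\supseteq\overline{\Gamma}^{\rm C}_{n,m}$ consists of the observed components of those polymatroids on $\{X_1,\dots,X_n,Z,Y_1,\dots,Y_m,A\}$ that obey the conditional independences of the classical causal structure.

Every quantum strategy satisfies

$$I(X:ZB)=I(X:Z|B)\le H(Z). \tag{1}$$

In a classical strategy the answers are jointly distributed. The same argument with $A$ in place of $B$ gives [2]

$$I(X:ZW)\le H(Z),\qquad W:=(Y_1,\dots,Y_m). \tag{2}$$

Our quantum strategies use remote preparation of phase states [11]. If Alice knows a function $f:\{0,1\}^\ell\to\{0,1\}$, she can use $\ell$ maximally entangled qubit pairs and an $\ell$-bit message to give Bob the state

$$|\psi_f\rangle=2^{-\ell/2}\sum_u(-1)^{f(u)}|u\rangle. \tag{3}$$

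She applies the signs $(-1)^{f(u)}$ to her half, measures in the Hadamard basis and sends the outcome $z$. Bob then removes the signs $(-1)^{z\cdot u}$. The message is uniform and independent of $f$.

## 3 Equality of the cones for at most two questions

### 3.1 The classical cone

We first show that (2) is the only restriction that the causal structure places on entropies. The proof uses a random code of the kind familiar from channel simulation [12].

**Proposition 1.** *For all $n$ and $m$, the set $\overline{\Gamma}^{\rm C}_{n,m}$ is the closure of the set of entropy vectors of distributions $P_{XZY_1\dots Y_m}$ that obey (2).*

*Proof.* One inclusion is (2). For the other, let $P$ obey (2). By appending to $Z$ an independent bit of small positive entropy, and then perturbing $P$, we may assume that (2) is strict and that $P$ is rational.

Let $L$ be a multiple of the denominators of $P$. Let $\mathcal T$ be the set of triples $(x,z,w)$ of length-$L$ strings with empirical distribution $P$, and let $\mathcal T_S$ be its projection to a set $S$ of variables. The uniform distribution on $\mathcal T$ has uniform marginals, and $\log|\mathcal T_S|=LH(S)+O(\log L)$.

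Take Alice's data $x$ to be uniform on $\mathcal T_X$. The shared variable lists, independently for each $z\in\mathcal T_Z$, a uniformly random $w(z)$ with $(z,w(z))\in\mathcal T_{ZW}$. Alice sends a uniformly chosen $z$ such that $(x,z,w(z))\in\mathcal T$, and Bob reads his answers from $w(z)$. If there is no such $z$, the message and the answers are an error symbol.

Each $x$ has $|\mathcal T_{XZ}|/|\mathcal T_X|$ candidates $z$. These succeed independently, each with probability $|\mathcal T||\mathcal T_Z|/(|\mathcal T_{XZ}||\mathcal T_{ZW}|)$. The error probability is therefore at most

$$\exp\left(-\frac{|\mathcal T||\mathcal T_Z|}{|\mathcal T_X||\mathcal T_{ZW}|}\right)=\exp\left(-2^{L[H(Z)-I(X:ZW)]+O(\log L)}\right)\longrightarrow0 .$$

The strategy is covariant under permutations of the $L$ positions, and these act transitively on $\mathcal T$. Conditioned on success, $(x,z,w(z))$ is thus uniform on $\mathcal T$. Since all alphabets have size $2^{O(L)}$, the entropies of the strategy are $LH(S)+o(L)$.

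Finally, use this strategy with probability $1/L$, and otherwise set every data item, the message and every answer to a new blank symbol. This is allowed because Alice can recognise blank data and Bob can recognise a blank message. The resulting entropies converge to $H(S)$. ∎

### 3.2 The quantum cone

To apply Proposition 1 to a quantum strategy, we need a joint distribution for Bob's alternative answers that is not too informative about $X$. A Holevo bound on the total information in two alternative measurements is the subject of [13], and we claim no novelty for the next lemma. We include a proof of the form we need.

**Lemma 2.** *Let $\{p_x,\rho_x\}$ be an ensemble on $B$, and let $\{E_a\}$ and $\{E'_b\}$ be POVMs. There are distributions $Q_x(a,b)$ with marginals $\operatorname{tr}\rho_xE_a$ and $\operatorname{tr}\rho_xE'_b$ such that the distribution $p_xQ_x(a,b)$ of $(X,Y_1,Y_2)$ satisfies $I(X:Y_1Y_2)\le I(X:B)$.*

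*Proof.* We use natural logarithms and restrict all operators to the support of $\sigma=\sum_xp_x\rho_x$. Lieb's three-matrix inequality [14] states that, for positive definite $R,S,T$,

$$\operatorname{tr}e^{\ln R-\ln S+\ln T}\le\int_0^\infty\operatorname{tr}\left[R(S+t)^{-1}T(S+t)^{-1}\right]dt .$$

Define

$$\pi(a,b)=\int_0^\infty\operatorname{tr}\left[E_a(\sigma^{-1}+t)^{-1}E'_b(\sigma^{-1}+t)^{-1}\right]dt .$$

These numbers are non-negative and sum to $\operatorname{tr}\sigma=1$.

For real functions $f$ and $g$, put $R=\sum_ae^{f(a)}E_a$ and $T=\sum_be^{g(b)}E'_b$. The operator Jensen inequality gives $\ln R\ge\sum_af(a)E_a$, and likewise for $T$. The Gibbs variational principle, followed by Lieb's inequality with $S=\sigma^{-1}$, then yields

$$
\begin{aligned}
\sum_af(a)\operatorname{tr}\rho_xE_a+\sum_bg(b)\operatorname{tr}\rho_xE'_b
&\le D(\rho_x\|\sigma)+\ln\operatorname{tr}e^{\ln\sigma+\ln R+\ln T}\\
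&\le D(\rho_x\|\sigma)+\ln\sum_{a,b}\pi(a,b)e^{f(a)+g(b)} .
\end{aligned}\tag{4}
$$

For a distribution $Q$ on the support of $\pi$, let

$$\Phi(Q,f,g)=D(Q\|\pi)+\sum_af(a)\left[\operatorname{tr}\rho_xE_a-Q(a)\right]+\sum_bg(b)\left[\operatorname{tr}\rho_xE'_b-Q(b)\right].$$

The minimum over $Q$ is attained at $Q\propto\pi e^{f+g}$, and by (4) it is at most $D(\rho_x\|\sigma)$. The function $\Phi$ is affine in $(f,g)$, and it is continuous and convex in $Q$ on a compact convex set. The minimax theorem therefore gives a $Q_x$ with $\sup_{f,g}\Phi(Q_x,f,g)\le D(\rho_x\|\sigma)$.

Since this supremum is finite, $Q_x$ has the required marginals, and $D(Q_x\|\pi)\le D(\rho_x\|\sigma)$. Hence

$$I(X:Y_1Y_2)\le\sum_xp_xD(Q_x\|\pi)\le\sum_xp_xD(\rho_x\|\sigma)=I(X:B).\qquad∎$$

**Proposition 3.** *For every $n$ and for $m\le2$, we have $\overline{\Gamma}^{\rm Q}_{n,m}=\overline{\Gamma}^{\rm C}_{n,m}$.*

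*Proof.* Take a quantum strategy, adding a constant second answer if $m=1$. For each $z$, apply Lemma 2 to Bob's ensemble conditioned on $Z=z$ and to his two measurements for that message. This gives a distribution $P_{XZY_1Y_2}$ with the observed marginals $P_{XZY_1}$ and $P_{XZY_2}$. By (1),

$$I(X:ZY_1Y_2)\le I(X:Z)+I(X:B|Z)=I(X:ZB)\le H(Z).$$

The claim follows from Proposition 1. ∎

Thus no further non-Shannon inequality, whether applied to observed or unobserved variables, can separate the classical and quantum cones of the game studied in [4]. The case $m=1$ settles the question about $\widehat{\rm IC}$.

## 4 Quantum violations of non-Shannon inequalities

### 4.1 A classical inequality with three questions

Let $\lambda$ range over three labels $0,1,\omega$, and let $j$ range over $1,2,3$, read cyclically. We name sixteen data items $M_\lambda$, $U_{j\lambda}$, $F$ and $R_j$, and group them as

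$$K_\lambda=(M_\lambda,U_{1\lambda},U_{2\lambda},U_{3\lambda}),\qquad V=(K_0,K_1,K_\omega,F),\qquad X=(V,R_1,R_2,R_3).$$

No relation between these items is assumed. The following sums of conditional entropies will vanish in our quantum strategy:

$$
\begin{aligned}
e_\lambda&=\sum_jH(U_{j\lambda}|M_\lambda R_jY_j),\qquad\quad e_R=\sum_jH(R_{j+1}|VY_j),\\
\Delta&=H(F|K_0)+H(F|K_1)+H(M_0|K_\omega F)+H(V|K_0K_1)+H(V|K_0K_\omega).
\end{aligned}
$$

**Proposition 4.** *Every vector in $\overline{\Gamma}^{\rm C}_{16,3}$ obeys*

$$2H(X)-\sum_\lambda H(M_\lambda)-2\sum_jI(R_j:V|Y_j)\le 2H(Z)+\Delta+2e_R+2e_0+e_1+e_\omega. \tag{5}$$

*Proof.* Let $W=(Y_1,Y_2,Y_3)$. By (2),

$$H(V|W)=H(X|W)-H(R_1R_2R_3|VW)\ge H(X)-H(Z)-e_R .$$

We now make a copy step of the kind introduced in [5]. Given $(V,W)$, draw $R'_1,R'_2,R'_3$ independently, with $R'_j$ distributed according to $P_{R_j|VY_j}$. Then $(V,Y_j,R'_j)$ has the same distribution as $(V,Y_j,R_j)$, and

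$$I(V:R'_1R'_2R'_3|W)\le\sum_j\left[H(R_j|Y_j)-H(R_j|VY_j)\right]=\sum_jI(R_j:V|Y_j).$$

Write $H'$ for entropy conditioned on $(W,R'_1,R'_2,R'_3)$. We obtain

$$H'(V)\ge H(X)-H(Z)-e_R-\sum_jI(R_j:V|Y_j). \tag{6}$$

The equality of distributions also gives $H'(K_\lambda|M_\lambda)\le e_\lambda$, and hence $H'(K_\lambda)\le H(M_\lambda)+e_\lambda$.

We bound $H'(V)$ from above in two ways. First, submodularity gives

$$
\begin{aligned}
H'(V)+H'(F)&\le H'(K_0F)+H'(K_1F)+H(V|K_0K_1)\\
&\le H(M_0)+H(M_1)+e_0+e_1+H(F|K_0)+H(F|K_1)+H(V|K_0K_1).
\end{aligned}
$$

Second, the chain rule in the order $F,K_\omega,M_0,K_0,V$ gives

$$H'(V)\le H'(F)+H(M_\omega)+e_\omega+H(M_0|K_\omega F)+e_0+H(V|K_0K_\omega).$$

The sum of these two bounds is

$$2H'(V)\le\sum_\lambda H(M_\lambda)+\Delta+2e_0+e_1+e_\omega .$$

Combining this with (6) proves (5). ∎

### 4.2 A quantum strategy that violates it

**Proposition 5.** *There is a quantum strategy for ${\rm IC}(16,3)$ in which the left side of (5) is $34$ and the right side is $32$. Hence $\overline{\Gamma}^{\rm C}_{n,m}\subsetneq\overline{\Gamma}^{\rm Q}_{n,m}$ for all $n\ge16$ and $m\ge3$.*

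*Proof.* We work in the field $\mathbb F_4=\{0,1,\omega,\omega^2\}$, in which $\omega+\omega^2=1$.

*The data.* Take thirteen independent uniform field elements: $c,d,u_1,u_2$, and $w_j,s_j,t_j$ for $j=1,2,3$. Put $u_3=u_1+u_2+c^2$ and

$$M_\lambda=d+\lambda c,\qquad U_{j\lambda}=w_j+\lambda u_j,\qquad F=w_1+w_2+w_3+d^2,\qquad R_j=(d+s_j,\;w_j+t_j).$$

Any two of the blocks $K_\lambda$ determine $c$, $d$ and all $u_j$ and $w_j$, and therefore $V$. Moreover,

$$U_{1\lambda}+U_{2\lambda}+U_{3\lambda}+M_\lambda^2=F+(\lambda+\lambda^2)c^2. \tag{7}$$

For $\lambda=0,1$ this shows that $K_\lambda$ determines $F$. For $\lambda=\omega$ it shows that $(K_\omega,F)$ determines $c^2$, hence $c$, and hence $M_0=M_\omega+\omega c$. Thus $\Delta=0$. We also have $H(X)=26$ and $H(M_\lambda)=2$.

*The message.* Let $\chi(a)=(-1)^{a+a^2}$. This is a non-trivial additive character of $\mathbb F_4$, and $\chi(a^2)=\chi(a)$. Using (3), Alice spends four bits to give Bob the state

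$$\frac14\sum_{p,q\in\mathbb F_4}\chi(u_1p+u_2q+cpq)\,|p,q\rangle .$$

She spends twelve more bits to send all $s_j$ and $t_j$, so $H(Z)=16$.

*The answers.* For $j=1,2,3$, Bob first measures $y_1=q$, $y_2=p$ or $y_3=p+q$, respectively. In each case the outcome is uniform and independent of $X$. As a function of the remaining free coordinate, the amplitude is then proportional to

$$\chi\big((u_1+y_1c)p\big),\qquad\chi\big((u_2+y_2c)q\big),\qquad\chi\big((u_1+u_2+y_3c)p+cp^2\big),$$

respectively. Since $\chi(cp^2)=\chi(c^2p^4)=\chi(c^2p)$, the last expression equals $\chi((u_3+y_3c)p)$. A Fourier measurement therefore gives Bob $u_j+y_jc$ with certainty. He answers

$$Y_j=\big(y_j,\;u_j+y_jc,\;t_j+y_js_j,\;s_{j+1},\;t_{j+1}\big).$$

*The entropies.* The pair $(V,Y_j)$ determines $R_{j+1}$, so $e_R=0$. The identity

$$U_{j\lambda}+y_jM_\lambda=(w_j+t_j)+y_j(d+s_j)+(t_j+y_js_j)+\lambda(u_j+y_jc)$$

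shows that $(M_\lambda,R_j,Y_j)$ determines $U_{j\lambda}$, so every $e_\lambda$ vanishes.

Since $(d,w_j)$ is uniform and independent of $(s_j,t_j,Y_j)$, we have $H(R_j|Y_j)=4$. Given $(V,Y_j)$, the pair $(s_j,t_j)$ is uniform on a line in $\mathbb F_4^2$, so $H(R_j|VY_j)=2$. Hence $I(R_j:V|Y_j)=2$.

The left side of (5) is $52-6-12=34$, and the right side is $2\cdot16=32$.

For larger $n$ and $m$, add constant items and answers. Inequality (5) remains classically valid for the original sixteen items, because (2) is inherited by subsets of the items and answers. ∎

**Remark.** The classical bound of 17 bits is attained. Let the parties share $y_1,y_2,y_3$, uniform subject to $y_1+y_2+y_3=1$. Alice sends all $s_j$ and $t_j$, the elements $u_1+y_1c$ and $u_2+y_2c$, and the bit $c+c^2$. The sum of the last three is $u_3+y_3c$, so Bob can reproduce each $P_{XY_j}$.

The extra bit reflects the fact that $c\mapsto c^2$ is additive but not $\mathbb F_4$-linear. The auxiliary items $R_j$ make this visible to entropies. Together with $Y_j$, they specify a linear relation that holds simultaneously for $\lambda=0,1,\omega$.

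### 4.3 Polynomially large violations

With more questions the violation becomes unbounded. This happens for independent data bits, and for inequalities close in form to the original one of [1].

**Proposition 6.** *There is a constant $\gamma>0$ such that, for infinitely many $n$, there are sets $T_k\subseteq[n]\setminus\{k\}$ and a number $\kappa>0$ with the following properties.*

*(a) Every vector in $\overline{\Gamma}^{\rm C}_{n,n}$ obeys*

$$\sum_{k=1}^nI(X_k:X_{T_k}Y_k)\le\kappa\Big[H(Z)+\sum_{k=1}^nH(X_k)-H(X)\Big]. \tag{8}$$

*(b) There is a quantum strategy with independent uniform bits $X_k$ for which the left side of (8) is at least $n/2$ and the right side is at most $n^{1-\gamma}$.*

The proof is in Appendix A. It starts from the link between phase states and polymatroid duality in [8, 9]. Matching measurements, as in [7], turn the relevant quantum conditional entropies into observed ones. A lexicographic product, as used for index coding in [15], then amplifies the gap.

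### 4.4 Shannon inequalities do not detect these violations

**Proposition 7.** *Consider a quantum strategy in which $Z$ is independent of $(X,Y_j)$ for each $j$. If Bob appends sufficiently many private uniform bits to each answer, the resulting entropy vector lies in $\Gamma^{\rm Sh}_{n,m}$.*

The proof is in Appendix B. The strategies of Proposition 6 meet the hypothesis. So does that of Proposition 5, once Alice encrypts the $s_j$ and $t_j$ with a shared one-time pad. Neither the pad nor the appended bits change any term of (5) or (8). Both violations therefore occur at points of

$$\big(\overline{\Gamma}^{\rm Q}_{n,m}\cap\Gamma^{\rm Sh}_{n,m}\big)\setminus\overline{\Gamma}^{\rm C}_{n,m}.$$

## 5 Conclusions

Non-Shannon inequalities can distinguish classical from quantum resources in the information causality game, at entropy vectors where Shannon inequalities cannot. When the number of data items is unrestricted, the least number of questions for which this happens is exactly three. For the two-question game of [4], every improvement of the classical description is automatically an improvement of the quantum one.

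Our separations use post-selection on Bob's question, and they do not address the triangle causal structure. We have not optimised the exponent $\gamma$ or the number of data items.

**Open Problem.** What is the least $n$ for which $\overline{\Gamma}^{\rm C}_{n,3}\neq\overline{\Gamma}^{\rm Q}_{n,3}$? In particular, do the cones differ for ${\rm IC}(3,3)$?

## Appendix A: Proof of Proposition 6

Call a function $g$ on the subsets of $[n]$ *admissible* if there are random variables $X_1,\dots,X_n,W$ and numbers $\mu_k\ge H(X_k)$ such that

$$g(S)=\sum_{k\in S}\mu_k-H(X_S|X_{[n]\setminus S}W).$$

For $k\notin S$ and $T=[n]\setminus(S\cup\{k\})$, the chain rule gives

$$g(k|S):=g(S\cup\{k\})-g(S)=\mu_k-H(X_k|X_TW)\ge0. \tag{9}$$

Two operations preserve admissibility.

- *Grouping.* Merge elements into blocks and add up their $\mu_k$.
- *Taking a minor.* For disjoint sets $G$ and $G'$, consider $S\mapsto g(G\cup S)-g(G)$ on the subsets of $G'$. This amounts to discarding $X_G$ and adjoining to $W$ all variables outside $G\cup G'$.

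An *$(n,\kappa,\ell,\beta)$-scheme* consists of sets $S_k\subseteq[n]\setminus\{k\}$ and functions $v_k:\{0,1\}^\ell\to\{0,1\}$, for $k\in[n]$, with two properties.

1. Every admissible $g$ obeys $\sum_kg(k|S_k)\le\kappa\,g([n])$.
2. For a uniform seed $u\in\{0,1\}^\ell$ and each $k$, the *bias*
$$\sum_s\big|\Pr(v_{S_k}=s,\,v_k=0)-\Pr(v_{S_k}=s,\,v_k=1)\big|$$
is at most $\beta$.

For each $k$, fix a largest collection of disjoint pairs of seeds such that the two seeds in a pair agree on $v_{S_k}$ and differ on $v_k$. We call this the *$k$-pairing*. The fraction of unpaired seeds equals the bias.

**Lemma 8.** *Given an $(n,\kappa,\ell,\beta)$-scheme, put $T_k=[n]\setminus(S_k\cup\{k\})$. Then (8) holds classically. Moreover, there is a quantum strategy with independent uniform data bits and $H(Z)=\ell$ for which the left side of (8) is at least $n(1-\beta)$.*

*Proof.* For a classical strategy, take $W=(Y_1,\dots,Y_n)$ and $\mu_k=H(X_k)$. By (9), $g(k|S_k)\ge I(X_k:X_{T_k}Y_k)$. By (2), $g([n])$ is at most the square bracket in (8). Property 1 now gives (8).

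In the quantum strategy, Alice prepares (3) with $f(u)=\sum_iX_iv_i(u)\bmod2$. On question $k$, Bob measures in the basis consisting of $(|u\rangle\pm|u'\rangle)/\sqrt2$ for the pairs of the $k$-pairing, and $|u\rangle$ for the unpaired seeds. He reports the outcome.

With probability at least $1-\beta$ he obtains a pair, together with $f(u)+f(u')$. This bit is $X_k$ plus a known linear function of $X_{T_k}$. Hence $H(X_k|X_{T_k}Y_k)\le\beta$. ∎

**Lemma 9.** *There is an $(n_0,\kappa_0,\ell_0,\beta_0)$-scheme with $\kappa_0,\ell_0\ge1$, with $n_0>\kappa_0(\ell_0+1)$, and with $2(\ell_0+1)^2\beta_0\le1$.*

*Proof.* Makarychev, Makarychev, Romashchenko and Vereshchagin [16] proved that any five random variables obey

$$I(b:c)\le I(a:b|c)+I(a:c|b)+I(b:c|a)+I(d:e)+I(b:c|d)+I(b:c|e).$$

By averaging, this also holds conditioned on $W$.

For a set function $g$ on the labels $\Omega=\{a,b,c,d,e\}$, write $I_g(i:j|S)=g(Si)+g(Sj)-g(Sij)-g(S)$. If $g$ is admissible, then $I_g(i:j|S)=I(X_i:X_j|X_TW)$, where $T=\Omega\setminus(S\cup\{i,j\})$. Every admissible $g$ therefore satisfies

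$$
\begin{aligned}
\mathcal D(g):={}&I_g(a:b|de)+I_g(a:c|de)+I_g(b:c|de)+I_g(d:e|abc)\\
&+I_g(b:c|ae)+I_g(b:c|ad)-I_g(b:c|ade)\;\ge\;0 .
\end{aligned}
$$

Kaced [10] showed that entropy functions can violate this dual inequality. The following example can be checked by hand. Let $a,b,c$ be independent uniform bits. Let $d=(a,b,c)$ if $a+b+c$ is odd and $b=0$, and let $d$ be blank otherwise. Define $e$ in the same way with $b=1$. Let $h$ be the entropy function of these five variables, so that $h(\Omega)=3$.

Given $(d,e)$, the triple $(a,b,c)$ is either determined or uniform on the even-parity triples. The first three terms of $\mathcal D(h)$ thus vanish, and $I(b:c|ade)=\frac12$. The fourth term vanishes because $d$ and $e$ are functions of $(a,b,c)$.

Given $a$ and a blank $d$, the pair $(b,c)$ is uniform on three of its four values. Hence $I(b:c|ad)=\frac34(\log3-\frac43)$, and the same holds with $e$ in place of $d$. Altogether,

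$$\mathcal D(h)=\tfrac12\log\tfrac{27}{32}<0 .$$

Expand $\mathcal D(g)=\sum_S\alpha_Sg(S)$ with integer coefficients, and let $\kappa_0$ be the sum of the positive ones. For any $g$ with $g(\emptyset)=0$,

$$\kappa_0g(\Omega)-\mathcal D(g)=\sum_{\alpha_S>0}\alpha_S\left[g(\Omega)-g(S)\right]+\sum_{\alpha_S<0}|\alpha_S|\,g(S)=\sum_{t=1}^\tau g(i_t|J_t).$$

The last sum arises by telescoping. The pairs $(i_t,J_t)$ satisfy $i_t\notin J_t$ and do not depend on $g$. With $\eta_t=h(i_t|J_t)$, we have

$$\sum_tg(i_t|J_t)\le\kappa_0g(\Omega)\ \text{ for admissible }g,\qquad\quad\sum_t\eta_t>3\kappa_0. \tag{10}$$

Fix $\delta>0$ with $\sum_t(\eta_t-\delta)>3\kappa_0$. Generate $L$ independent copies of the example from a seed of length $\ell_0=3L$. For each $t$, hash the string of variable $i_t$ to $r_t=\max\{0,\lfloor L(\eta_t-\delta)\rfloor\}$ bits.

By Hoeffding's inequality, the conditional probability of this string, given the strings of $J_t$, is at most $2^{-L(\eta_t-\delta/2)}$ except with exponentially small probability. The leftover hash lemma [17] states that randomly hashing a source whose probabilities are at most $2^{-k}$ to $r$ bits gives an expected variation distance of at most $2^{(r-k)/2}$ from uniform. We can therefore fix a hash function whose output is exponentially close, in $L$, to being uniform and independent of the strings of $J_t$.

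The functions $v_k$ of the scheme are these $n_0=\sum_tr_t$ hash bits. Assign the bits of the $t$-th hash to the class $i_t$. For the $p$-th bit of that hash, let $S_k$ consist of its first $p-1$ bits together with all bits whose class lies in $J_t$. Every bias is then exponentially small in $L$.

For property 1, let $g$ be admissible on $[n_0]$, and group its elements by class to obtain $\bar g$ on $\Omega$. The increments belonging to the $t$-th hash telescope. By monotonicity, their sum is at most $\bar g(i_t|J_t)$, so (10) gives property 1.

Finally, $n_0\ge L\sum_t(\eta_t-\delta)-\tau$. Both numerical conditions thus hold for large $L$. ∎

**Lemma 10.** *If an $(n,\kappa,\ell,\beta)$-scheme exists, then so does a scheme with parameters*

$$\Big(nn_0,\;\;\kappa\kappa_0,\;\;\ell(\ell_0+1),\;\;\beta_0+\tfrac12(\ell_0+1)^2\beta^2\Big).$$

*Proof.* Let $(S_k,v_k)$ be the given scheme and $(S'_i,v'_i)$ the scheme of Lemma 9. On $[n]\times[n_0]$, put

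$$S_{(k,i)}=\big(S_k\times[n_0]\big)\cup\big(\{k\}\times S'_i\big).$$

Let $g$ be admissible and let $\bar g(S)=g(S\times[n_0])$. For fixed $k$, apply property 1 of the primed scheme to the minor with $G=S_k\times[n_0]$ and $G'=\{k\}\times[n_0]$. This gives

$$\sum_ig\big((k,i)\,|\,S_{(k,i)}\big)\le\kappa_0\,\bar g(k|S_k).$$

Summing over $k$ proves property 1 with constant $\kappa\kappa_0$.

The new seed consists of $\ell_0+1$ independent old seeds $u^0,\dots,u^{\ell_0}$. Define

$$\xi_k=\big(v_k(u^p)\oplus v_k(u^0)\big)_{p=1}^{\ell_0},\qquad v_{(k,i)}=v'_i(\xi_k).$$

The additional seed $u^0$ protects against a single unpaired seed, as we now show.

Fix $(k,i)$. For each $p$, reveal the pair of the $k$-pairing that contains $u^p$, or reveal $u^p$ itself if it is unpaired. This determines all functions indexed by $S_k\times[n_0]$. The bits $v_k(u^p)$ of the paired seeds remain independent and uniform.

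If at most one seed is unpaired, then $\xi_k$ is conditionally uniform, and the conditional bias of $v_{(k,i)}$ is at most $\beta_0$. Two or more seeds are unpaired with probability at most $\frac12(\ell_0+1)^2\beta^2$. The bias is convex in the distribution and is at most one, so property 2 follows. ∎

*Proof of Proposition 6.* Start from Lemma 9 and apply Lemma 10 a total of $r-1$ times. The bias remains at most $2\beta_0$, because

$$\beta_0+\tfrac12(\ell_0+1)^2(2\beta_0)^2\le2\beta_0\le\tfrac12 .$$

The resulting scheme has $n=n_0^r$ and

$$\kappa\ell\le\big[\kappa_0(\ell_0+1)\big]^r=n^{1-\gamma},\qquad\gamma=1-\frac{\log[\kappa_0(\ell_0+1)]}{\log n_0}>0 .$$

Lemma 8 now gives both claims. ∎

## Appendix B: Proof of Proposition 7

Let each $Y_j$ include $L$ appended uniform bits, and put $\mathcal E=\{A,Y_1,\dots,Y_m\}$, where $A$ is a formal element. For a set $S$ of data items and $J\subseteq\mathcal E$, define

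$$
h(S\cup J)=\begin{cases}
H(X_S)&J=\emptyset,\\
H(X_SY_j)&J=\{Y_j\},\\
H(X_S)+\frac32L-H(Z)&J=\{A\},\\
H(X_S|ZB)+\frac32L&|J|\ge2 .
\end{cases}
$$

We check that $h$ is a polymatroid for large $L$. For submodularity it suffices to consider the conditional mutual information of two single elements, given a set $S\cup J$.

*Two data items.* This is strong subadditivity, with classical or quantum conditioning.

*A data item and an element of $\mathcal E$.* This follows from data processing:

$$H(X_k|X_S)\ge H(X_k|X_SY_j)\ge H(X_k|X_SZB)\ge0 .$$

The last inequality also gives monotonicity in the data items.

*Two elements of $\mathcal E$.* For $J=\emptyset$ the conditional mutual information is at least $L/2-O(1)$, and for $|J|\ge2$ it is zero. For $|J|=1$ it equals $h(S\cup\mathcal E)-h(S\cup J)$. This difference is $L/2-O(1)$ if $J=\{Y_j\}$. If $J=\{A\}$ it is $H(Z)-I(X_S:ZB)$, which is non-negative by (1). Monotonicity in the elements of $\mathcal E$ follows from these differences, and directly from the definition when $J=\emptyset$.

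Now adjoin $Z$ by setting

$$h(T\cup\{Z\})=\min\{h(T)+H(Z),\;h(T\cup\mathcal E)\}.$$

This is a principal extension, and is again a polymatroid. Indeed, the minimum of two submodular functions whose difference is monotone is submodular [18], and $h(T\cup\{Z\})-h(T)$ is non-negative and non-increasing in $T$.

If $T$ consists of data items and at most one answer, the minimum is $h(T)+H(Z)$ for large $L$. This is the observed entropy, because $Z$ is independent of $(X,Y_j)$. Thus $h$ extends the quantum entropy vector.

Finally, $A$ is independent of $X$ under $h$, and $h(\{A,Z\})=\frac32L=h(\mathcal E\cup\{Z\})$, so the answers are determined by $(A,Z)$. These two facts imply all conditional independences of the classical causal structure. ∎

## References

[1] M. Pawłowski, T. Paterek, D. Kaszlikowski, V. Scarani, A. Winter and M. Żukowski, Information causality as a physical principle, *Nature* **461**, 1101 (2009).

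[2] R. Chaves, C. Majenz and D. Gross, Information-theoretic implications of quantum causal structures, *Nat. Commun.* **6**, 5766 (2015).

[3] N. Miklin, P. Jain and M. Gachechiladze, Communication complexity bounds from information causality, arXiv:2602.10206 (2026).

[4] M. Weilenmann and R. Colbeck, Non-Shannon inequalities in the entropy vector approach to causal structures, *Quantum* **2**, 57 (2018).

[5] Z. Zhang and R. W. Yeung, On characterization of entropy function via information inequalities, *IEEE Trans. Inf. Theory* **44**, 1440 (1998).

[6] S. L. Braunstein and C. M. Caves, Information-theoretic Bell inequalities, *Phys. Rev. Lett.* **61**, 662 (1988).

[7] Z. Bar-Yossef, T. S. Jayram and I. Kerenidis, Exponential separation of quantum and classical one-way communication complexity, *SIAM J. Comput.* **38**, 366 (2008).

[8] M. Fanizza, Quantum entropies violate classical entropy inequalities without entanglement, arXiv:2612.06097 (2026).

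[9] H. Sun, Which classical entropy inequalities hold for quantum states? A five-party counterexample and the pure Gaussian cone, arXiv:2612.03820 (2026).

[10] T. Kaced, Information inequalities are not closed under polymatroid duality, *IEEE Trans. Inf. Theory* **64**, 4379 (2018).

[11] H.-K. Lo, *Phys. Rev. A* **62**, 012313 (2000); A. K. Pati, *Phys. Rev. A* **63**, 014302 (2000).

[12] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem, *IEEE Trans. Inf. Theory* **48**, 2637 (2002).

[13] B. Yu, Z. Zhou, Z. Li and J. Zhang, Holevo-bounded total information from pair distributions of alternative quantum measurements, arXiv:2611.28837 (2026).

[14] E. H. Lieb, Convex trace functions and the Wigner–Yanase–Dyson conjecture, *Adv. Math.* **11**, 267 (1973).

[15] A. Blasiak, R. Kleinberg and E. Lubetzky, Lexicographic products and the power of non-linear network coding, arXiv:1108.2489 (2011).

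[16] K. Makarychev, Y. Makarychev, A. Romashchenko and N. Vereshchagin, A new class of non-Shannon-type inequalities for entropies, *Commun. Inf. Syst.* **2**, 147 (2002).

[17] J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby, A pseudorandom generator from any one-way function, *SIAM J. Comput.* **28**, 1364 (1999).

[18] L. Lovász, Submodular functions and convexity, in *Mathematical Programming: The State of the Art* (Springer, 1983), pp. 235–257.
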